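\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{operation}[theorem]{Operation}
\newcommand{\pw}[1]{\mathcal{P}(#1)}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\marg}[2]{{#1}^{\bigtriangledown #2}}
\newcommand{\ZZ}{\mathsf{Z}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\FF}{\mathbb{F}_2}

\title{A Faster Junction Tree Architecture in Linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The junction tree algorithm finds all marginals of a factored boolean distribution by passing messages on a tree whose vertices are sets of variables. In Pasteris's architecture ARCH-2 a vertex $C$ takes a time of $\OO(|C|2^{|C|})$ whatever its degree, and the working space can be $|C|$ times the size of its messages and factors. Recent circuits for the M\"obius transform lower the factor $|C|$ in the operation count to about $\sqrt{|C|}$. We introduce an architecture, ARCH-3, in which a vertex takes a time of only $|C|^{o(1)}2^{|C|}$, however many neighbours and factors it has, provided that all but $|C|^{o(1)}$ of them miss a fixed fraction of its variables. On every junction tree the time per vertex is at most $|C|^{1/2+o(1)}2^{|C|}$ and the space is within a constant factor of that of Shafer-Shenoy propagation. The main step is to add up the M\"obius transforms of the incoming messages without computing them separately. We assume exact real arithmetic, including logarithms and exponentials.
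\end{abstract}

\section{Introduction}
Given a distribution on boolean variables that is written as a product of factors, the junction tree algorithm finds the marginal of every variable by passing messages along a tree whose vertices are sets of variables. A vertex $C$ has $2^{|C|}$ labellings, and the architectures for passing the messages differ in the work they do per labelling and in what they store. Shafer-Shenoy propagation \cite{SS} stores only the factors and messages, but its work per labelling is quadratic in the degree of $C$. Hugin propagation \cite{Hugin} and binary join trees \cite{Shenoy} do less work but can need far more space. Pasteris \cite{Pasteris} gave an architecture, ARCH-1, with the time of Hugin and the space of Shafer-Shenoy propagation. His main result is a second architecture, ARCH-2, which does $\OO(|C|)$ work per labelling at any degree, at the price of a factor $|C|$ in the working space.

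The factor $|C|$ in the time of ARCH-2 comes from zeta and M\"obius transforms, which it applies to every message and to the vertex itself. Following the power saving for the Fourier transform in \cite{OpenAI}, these transforms on $n$ variables are now known to have linear circuits of size $n^{1/2+o(1)}2^n$. This is due to OpenAI (see \cite[Theorem 5.9]{Tomar}), and Alman removed the $o(1)$ for the Walsh-Hadamard transform (see \cite[Section 14.3]{Ye}). A lower bound of $\Omega(\sqrt n\,2^n)$, resting on a theorem in an OpenAI preprint, was derived by Zhao and by Tomar \cite[Theorem E]{Tomar}. So faster transforms take ARCH-2 down to about $\sqrt{|C|}$ operations per labelling, and no further. Better bounds are available when all messages and factors have very few variables, from truncated transforms \cite{Koivisto} and, for a bounded number of variables, from hyperclique algorithms \cite{Hyper,Fischer}. For high-degree vertices whose messages have a number of variables proportional to $|C|$ we know of no earlier bound below the square root.

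This paper introduces ARCH-3, which goes below it. Fix any $\delta>0$. All the messages and factors at $C$ that have at most $(1-\delta)|C|$ variables are handled together, with $|C|^{o(1)}$ work per labelling of $C$ and per entry read. There is no restriction on their number, their total size or the way they overlap. For vertices with many larger messages or factors we only match the square root, up to a factor $|C|^{o(1)}$. In all cases the factor $|C|$ in the space of ARCH-2 is removed. The precise statement is Theorem \ref{main} in Section \ref{secJT}.

The main new step is Theorem \ref{mergethm}. ARCH-2 uses only the sum of the transforms of its messages. We split each transform into a part of low rank and a part that acts only between nearby sets, in the manner of the non-rigidity argument of Alman and Williams \cite{AW}. The second parts of different messages are then gathered into thin matrix products, much as Williams \cite{Williams} evaluates a polynomial at many points. The saving in space comes from running the recursion of ARCH-2 in place, which is related to Dinur's memory-efficient M\"obius transform \cite{Dinur}, and from a suitable ordering of the variables.

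As in \cite{Pasteris}, arithmetic on reals and memory accesses take constant time. We also count $\ln$ and $\exp$ as basic operations, which ARCH-2 does not need. Each visit to a vertex takes at most one logarithm per entry read and one exponential per labelling. A subset of a vertex is assumed to fit in a constant number of words. Our algorithms are deterministic and our bounds include all indexing and preparation. The results are asymptotic, and we make no claim about practical speed or numerical stability.

Section \ref{secPre} fixes notation. Section \ref{secJT} recalls the junction tree algorithm and states our result, and Section \ref{secA2} reviews ARCH-2. Section \ref{secCirc} builds the circuits that we need. Section \ref{secA3} describes and analyses ARCH-3. Section \ref{secZero} extends it to potentials with zeros, and Section \ref{secImp} gives the details of its implementation.

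\section{Preliminaries}\label{secPre}

\subsection{Basic Notation}
We write $\pw X$ for the power-set of $X$, and $[\,\cdot\,]$ for the $0/1$ value of a statement. The commutator of two matrices is $[P,Q]:=PQ-QP$. The base of $\log$ is $2$, and $\HH$ is the binary entropy function. The symbol $\mu(n)$ stands for a factor
\[
2^{c(\log n)^{3/4}\log\log n}=n^{o(1)},
\]
with $n$ replaced by $4$ if it is smaller. The constant $c$ may differ between occurrences. Like the constants in $\OO(\cdot)$, it may depend on parameters that are declared to be fixed.

We use two standard bounds for an $n$-element set $X$, with $t\ge0$ and $0\le\alpha\le1/2$:
\begin{align}
|\{Y\subseteq X:|Y|\le n/2-t\}|=|\{Y\subseteq X:|Y|\ge n/2+t\}|&\le 2^n\exp(-2t^2/n),\label{hoeff}\\
|\{Y\subseteq X:|Y|\le\alpha n\}|&\le2^{\HH(\alpha)n}.\label{entropy}
\end{align}

\subsection{Potentials and Junction Trees}
We follow the notation of \cite{Pasteris}. A \emph{potential} $\Phi$ with \emph{scope} $\sigma(\Phi)=X$ is a map from $\pw X$ to the positive reals, where a subset stands for the labelling that is $1$ exactly on it. The constant potential with value $1$ is $\mathbf 1_X$. Products and marginals are given by
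\[
(\Phi\Psi)(Z):=\Phi(Z\cap\sigma(\Phi))\Psi(Z\cap\sigma(\Psi)),\qquad
\marg{\Phi}{D}(Y):=\sum_{Z\subseteq X:\,Z\cap D=Y}\Phi(Z).
\]
A \emph{straddle-set} is a family of sets closed under taking subsets. A \emph{factorisation} of a distribution on the labellings of $S$ is a collection $\mathcal F$ of potentials, called \emph{factors}, whose scopes cover $S$ and whose product is proportional to the distribution.

A \emph{junction tree} on $S$ is a tree whose vertices are subsets of $S$, such that the vertices containing any given variable form a non-empty subtree. The set of neighbours of $C$ is $\mathcal N(C)$, and the sets $C\cap H$ with $H\in\mathcal N(C)$ are the \emph{separators} at $C$.

\subsection{Linear Circuits}\label{secLin}
A \emph{circuit} is a directed acyclic graph with a real coefficient on each wire, in which each node other than an input holds the weighted sum of its predecessors. Its \emph{size} is its number of nodes and wires. A stored circuit can be run in time and space linear in its size. Reversing its wires gives a circuit for the transposed matrix, and a circuit for a matrix serves for any submatrix. A square matrix of order $m$ has \emph{cost} $u$ if it has a circuit of size at most $um$. Diagonal and permutation matrices have cost $\OO(1)$. Costs add, up to $\OO(1)$, under sums and products.

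The \emph{zeta} and \emph{M\"obius} matrices of an $n$-element set $X$ are indexed by $\pw X$:
\[
\ZZ_X(Z,T):=[T\subseteq Z],\qquad \MM_X(Z,T):=(-1)^{|Z\setminus T|}[T\subseteq Z].
\]
They differ only by signs on rows and columns, and complementing all sets turns each into its transpose. Yates's algorithm \cite{Yates} treats one variable at a time, and shows that they and the Walsh-Hadamard transform have cost $\OO(n)$. Its path from $T$ to $Z$ visits only sets between $T$ and $Z$. Hence, if $\xi\subseteq\pw X$ is closed under subsets or under supersets, the principal submatrix of $\ZZ_X$ on $\xi$ has a circuit of size $\OO(n|\xi|)$. This is the \emph{trimmed} transform of \cite{Trim}.

\section{The Junction Tree Algorithm}\label{secJT}
We are given a factorisation $\mathcal F$ and a junction tree in which each factor is assigned to a vertex containing its scope. Let $\mathcal F(C)$ be the factors assigned to $C$. For neighbours $C$ and $E$ the \emph{message} from $C$ to $E$ is defined recursively by
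\[
M_{C\to E}:=\marg{\Bigl(\mathbf 1_{C\cap E}\prod_{\Lambda\in\mathcal F(C)}\Lambda\prod_{H\in\mathcal N(C)\setminus\{E\}}M_{H\to C}\Bigr)}{C\cap E}.
\]
The product of the factors at $C$ and all the messages into $C$ is proportional to the marginal of the distribution on $C$. Pasteris \cite[Section 5]{Pasteris} reduces the computation of the messages to the following operation.

\begin{operation}\label{op}
The input is a set $C$ and potentials $\Upsilon_1,\dots,\Upsilon_k$ whose scopes $D_1,\dots,D_k$ have union $C$. The output is $\marg{\Gamma}{D_i}$ for every $i$, where $\Gamma:=\prod_i\Upsilon_i$.
\end{operation}

ARCH-3 uses the same reduction.

\begin{algorithm}\label{outline}
{\bf Outline of ARCH-3:} Root the tree and run two phases.
\begin{enumerate}
\item Inward phase: Going up from the leaves, at each vertex $C$ with a parent $E$ apply Operation \ref{op} to $\mathcal F(C)$, the messages from the children and $\mathbf 1_{C\cap E}$. The output on $C\cap E$ is $M_{C\to E}$.
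\item Outward phase: Going down from the root, at each vertex $C$ apply Operation \ref{op} to $\mathcal F(C)$, all messages into $C$ and the potentials $\mathbf 1_{\{x\}}$ for $x\in C$. For each child $E$, divide the output on $C\cap E$ by $M_{E\to C}$ to get $M_{C\to E}$. Normalise the output on $\{x\}$ to get the marginal of $x$.
\end{enumerate}
\end{algorithm}

The scopes do cover $C$, since a variable of $C$ that is in no factor of $\mathcal F(C)$ is in another vertex and hence in a separator at $C$. The division is correct because $M_{E\to C}$ is constant within each sum that defines the marginal on $C\cap E$.

We can now state our result. The size of the data at a vertex is
\[
N_C:=\sum_{H\in\mathcal N(C)}2^{|C\cap H|}+\sum_{\Lambda\in\mathcal F(C)}2^{|\sigma(\Lambda)|}.
\]
Fix $\delta\in(0,1/2]$, as small as desired. Call a subset of $C$ \emph{large} if it has more than $(1-\delta)|C|$ elements. Let $\ell(C)$ count the neighbours of $C$ with a large separator and the factors in $\mathcal F(C)$ with a large scope.

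\begin{theorem}\label{main}
ARCH-3 computes all messages and all single-variable marginals. Its running time is at most
\begin{equation}\label{timeA}
\sum_C(1+\ell(C))\,\mu(|C|)\,2^{|C|}+\sum_{\Lambda\in\mathcal F}\mu(|\sigma(\Lambda)|)\,2^{|\sigma(\Lambda)|},
\end{equation}
and is also at most
\begin{equation}\label{timeB}
\sum_C\sqrt{1+|C|}\,\mu(|C|)\,2^{|C|}+\sum_{\Lambda\in\mathcal F}\sqrt{1+|\sigma(\Lambda)|}\,\mu(|\sigma(\Lambda)|)\,2^{|\sigma(\Lambda)|}.
\end{equation}
Beyond the tree, the factors and the messages, it uses a space of $\OO(|S|+\max_CN_C)$.
\end{theorem}

The bounds for ARCH-2 are a time of $\OO(\sum_C|C|2^{|C|}+\sum_\Lambda|\sigma(\Lambda)|2^{|\sigma(\Lambda)|})$ and an auxiliary space of $\OO(|S|+\max_C|C|N_C)$. Both $|S|$ and $N_C$ are at most the size of the factors and messages, so ARCH-3 has the space complexity of Shafer-Shenoy propagation.

For example, take a star whose centre has $n$ variables and which has $2^{n/2}$ leaves. Each leaf consists of a different half of the centre and one private variable, and carries one factor on all of its variables. The input has size $\Theta(2^n)$. Hugin propagation and ARCH-1 take a time of order $2^{3n/2}$, and ARCH-2 takes order $n2^n$. With the fastest transforms ARCH-2 still spends about $\sqrt n\,2^n$ operations on its messages alone. By (\ref{timeA}), ARCH-3 takes a time of $n^{o(1)}2^n$, which is within a factor $n^{o(1)}$ of the time needed to read the input.

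\section{ARCH-2}\label{secA2}
We review how ARCH-2 performs Operation \ref{op}, in additive form. Put $f_i:=\ln\Upsilon_i$ and $\zeta:=\{\emptyset\}\cup\bigcup_i\pw{D_i}$. The \emph{merge} of the $f_i$ is the function on $\zeta$ given by
\begin{equation}\label{mergedef}
g(T):=\sum_{i:\,T\subseteq D_i}\ \sum_{Y\subseteq T}(-1)^{|T\setminus Y|}f_i(Y).
\end{equation}
Up to signs it is the logarithm of what \cite{Pasteris} calls the p-dual of $\Gamma$. We call the transpose of the linear map $(f_i)\mapsto g$ the \emph{split}.

\begin{lemma}\label{dual}
For every $Z\subseteq C$ we have $\sum_if_i(Z\cap D_i)=\sum_{T\in\zeta:\,T\subseteq Z}g(T)$. If $\Gamma$ is any real function on $\pw C$ and $h(T):=\sum_{Z\supseteq T}\Gamma(Z)$ for $T\in\zeta$, then the split of $h$ is the list of marginals $\marg\Gamma{D_i}$.
\end{lemma}
\begin{proof}
The sum of $(-1)^{|T\setminus Y|}$ over all $T$ with $Y\subseteq T\subseteq Z\cap D_i$ is $[Y=Z\cap D_i]$. This gives the first claim, and the second is its transpose.
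\end{proof}

The function $h$ is the m-dual of $\Gamma$, restricted to $\zeta$. ARCH-2 computes the merge with one M\"obius transform per potential. It then passes from $g$ to $h$ by a recursion that never stores $\Gamma$ but keeps up to $|\zeta|$ numbers at each of $|C|$ levels. Finally it computes the split with another transform per potential. ARCH-3 replaces all three stages.

\section{Fast Linear Circuits}\label{secCirc}
This section collects our tools. We claim no novelty for the bounds in it. We prove them because we need circuits that act on a single vector and can be constructed quickly. Each circuit below whose coordinates lie in a product set $\Omega$ with $n$ factors can be written down in time and space $|\Omega|(n+\log|\Omega|)^{\OO(1)}$; see Section \ref{secBuild}.

\subsection{Sums of Local Operators}
Alman showed that a sparse matrix can be applied to a large enough batch of vectors at a cost polylogarithmic in its sparsity (see \cite[Lemma 15.2]{Ye}). The batch size stated there is more than a junction tree supplies, so we prove a weaker bound without a batch. Setting orthogonality over $\FF$ against low rank over the reals is an idea from \cite{OpenAI}. The set system is that of Frankl and Wilson \cite{FW}. Nested commutators go back to \cite{Barrington,BC} and also occur in Alman's construction.

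\begin{lemma}\label{FW}
For $n\ge4$ there are $R=2^{\OO(\sqrt{\log n}\log\log n)}$, vectors $v_1,\dots,v_n\in\FF^R$ and a real $n\times n$ matrix $W=\sum_{j=1}^Rp_jq_j^{\top}$ such that $v_c\cdot v_c=1$ and $W_{cc}=1$ for all $c$, while for $c\ne c'$ we have $v_c\cdot v_{c'}=0$ or $W_{cc'}=0$.
\end{lemma}
\begin{proof}
Let $b$ be the least power of two with $2^{b^2-1}\ge n$, and put $R:=(2b^2)^b$. Identify the indices with distinct binary words of length $b^2-1$, and let $a(c,c')$ be the number of positions at which two words agree.

Give $v_c$ one coordinate for each choice of $b-1$ positions and of a pattern on them, equal to $1$ if $c$ shows that pattern, and pad with zeros to length $R$. Then $v_c\cdot v_{c'}=\binom{a(c,c')}{b-1}\bmod2$. By Lucas's theorem this is $1$ exactly when $b$ divides $a(c,c')+1$. Put
\[
W_{cc'}:=\prod_{j=1}^{b-1}\frac{a(c,c')+1-jb}{b^2-jb}.
\]
Since $a(c,c')+1\le b^2$, with equality exactly when $c=c'$, the conditions hold. The matrix $a$ is a sum of $2(b^2-1)$ matrices of rank one, so expanding the product writes $W$ as a sum of at most $R$ of them.
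\end{proof}

\begin{lemma}\label{cube}
Let $T_c$ be the permutation matrix on $\FF^n$ that flips bit $c$. For any reals $\alpha_c$ the matrix $\sum_c\alpha_cT_c$ has cost $\mu(n)$.
\end{lemma}
\begin{proof}
Assume $n\ge4$, take $R,v_c,W$ from Lemma \ref{FW}, and put $k:=2^{\lceil(\log n)^{3/4}\rceil}$. We keep these fixed and recurse on the dimension $n'\le n$. Let $u(n')$ be the largest cost of our circuits in dimensions up to $n'$. If $n'\le4Rk$ we apply the matrix directly, at cost $\OO(Rk)$.

Otherwise put $m:=\lceil n'/(2k)\rceil$, so that $mk\ge n'/2$ and $mk+Rk\le n'$. The matrix is a sum of two matrices of the same form, each involving at most $mk$ bits. Consider one of them. Name its bits $x_{ct}$, for $c\le m$ and $t\le k$, adding bits with coefficient zero if necessary, and write it as $\sum_{c,t}\alpha_{ct}T_{ct}$. Arrange $Rk$ of the other bits into vectors $z_1,\dots,z_k\in\FF^R$. Let $X_{ct}$ be the permutation that adds $v_c$ to $z_t$. Let $G_c$ be the permutation that, for every $t$, adds $v_c\cdot z_t$ to $x_{ct}$. Put $B_c:=\sum_t\alpha_{ct}X_{ct}$.

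Say that a family $(P_c)_{c\le m}$ has cost $u$ if every linear combination of its members does. A combination of the $B_c$ is a convolution in $(z_1,\dots,z_k)$, so the Walsh-Hadamard transform gives the family $(B_c)$ cost $\OO(Rk)$. For fixed $z_1,\dots,z_k$ the $G_c$ are translations by vectors with disjoint supports. The non-zero vectors split the coordinates into cubes of dimension at most $m$, and the zero vectors contribute a scalar. So $(G_c)$ has cost $u(m)+\OO(1)$.

If $v_c\cdot v_{c'}=0$ then each of $G_c,B_c$ commutes with each of $G_{c'},B_{c'}$. Suppose that, for every $c$, the matrix $P_c$ lies in the algebra generated by $G_c$ and $B_c$. Lemma \ref{FW} then gives, for any reals $w_c$,
\[
\sum_{j=1}^R\Bigl[\sum_cp_j(c)G_c,\ \sum_{c'}q_j(c')w_{c'}P_{c'}\Bigr]=\sum_{c,c'}W_{cc'}w_{c'}[G_c,P_{c'}]=\sum_cw_c[G_c,P_c].
\]
Using this twice shows that the family $([G_c,[G_c,B_c]])$ has cost $\OO(R^2)(u(m)+Rk)$. Since $G_c^2=I$ and $v_c\cdot v_c=1$,
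\[
\sum_c\bigl(B_c-\tfrac12[G_c,[G_c,B_c]]\bigr)=\sum_cG_cB_cG_c=\sum_{c,t}\alpha_{ct}T_{ct}X_{ct}.
\]
Replace each $z_t$ by the new coordinate $z_t+\sum_cx_{ct}v_c$. Then $T_{ct}X_{ct}$ flips $x_{ct}$ and nothing else, so the last sum is the required matrix conjugated by a permutation.

Hence $u(n')\le\OO(R^2)(u(m)+Rk)$ with $m\le n'/k$. The recursion has depth at most $(\log n)^{1/4}$, so $u(n)\le\mu(n)$.
\end{proof}

Now let $\Sigma_1,\dots,\Sigma_n$ be finite sets whose elements have non-negative integer \emph{weights}. Let $\Omega:=\prod_c\Sigma_c$, and let the \emph{layer} $\Omega_j$ consist of the tuples of total weight $j$. A matrix on $\Sigma_c$ is taken to act on factor $c$ of $\Omega$, so matrices on different factors commute. A \emph{partial permutation} is a $0/1$ matrix with at most one $1$ in each row and column.

\begin{lemma}\label{local}
For each $c$ let $P_c$ be a partial permutation on $\Sigma_c$.
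\begin{enumerate}
\item If every $P_c$ preserves weight then $\sum_cP_c$ has cost $\mu(n)$ on each layer.
\item If every $P_c$ raises weight by one then $\sum_cP_c$, as a map from $\Omega_{j-1}$ to $\Omega_j$, has a circuit of size $\mu(n)(|\Omega_{j-1}|+|\Omega_j|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The fixed points of the $P_c$ contribute a diagonal matrix. The other arcs of each $P_c$ form paths and cycles, so they can be given three colours with the arcs of each colour disjoint. The arcs of one colour partition $\Omega$ into cubes of dimension at most $n$, each inside a layer. On such a cube they give the matrix $U$ that sums over all ways of changing one $0$ to a $1$. Lemma \ref{cube} applies to $A:=U+U^\top$. If $E$ is the diagonal matrix of Hamming weights then $U=(A+[E,A])/2$.

2. Put $b:=2^{\lceil\sqrt{\log n}\rceil}$ and group the factors into blocks of at most $b$. Treat the product of the sets in a block as one weighted set, and call its elements of weight $w$ its \emph{level} $w$. Let $Y$ be the sum of the $P_c$ in the block, and $Y_w$ its part from level $w$ to level $w+1$. Choose a partial permutation $Q_w$ of maximum rank from level $w$ to level $w+1$.

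If level $w$ is no larger than level $w+1$ then $Q_w^\top Q_w$ is the identity on level $w$, and we put $V_w:=Y_wQ_w^\top$. Otherwise $Q_wQ_w^\top$ is the identity on level $w+1$, and we put $V_w:=-Q_w^\top Y_w$. In both cases $[V_w,Q_w]=Y_w$.

Fix a parity, and let $V$ and $Q$ be the sums of $V_w$ and $Q_w$ over $w$ of that parity. The pairs of levels involved are disjoint, so $[V,Q]$ is the corresponding sum of the $Y_w$. Here $Q$ is a single partial permutation that raises weight by one, and $V$ is a signed sum of $2b$ partial permutations that preserve weight. Summing over the blocks gives $\sum[V,Q]=[\sum V,\sum Q]$.

Taking both parities, we have reduced the problem to $\OO(b)$ uses of part 1 and four instances of part 2 with $\lceil n/b\rceil$ factors, all on the same two layers. Recurse with the same $b$. After $\lceil\sqrt{\log n}\rceil$ steps one factor remains, and that case is trivial. The total size per coordinate is $2^{\OO(\sqrt{\log n})}\mu(n)=\mu(n)$.
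\end{proof}

\begin{lemma}\label{layer}
Let $\Sigma$ be a fixed set with one element $*$ of weight $1$ and all others of weight $0$. Let $\NN$ have a $1$ in position $(*,\tau)$ for each $\tau\ne*$, and zeros elsewhere. The rows of $(I+\NN)^{\otimes n}$ in layer $j$ of $\Omega=\Sigma^n$ involve only the layers up to $j$, and have a circuit of size $\mu(n)\sum_{l\le j}|\Omega_l|$.
\end{lemma}
\begin{proof}
Let $U$ be the sum of the copies of $\NN$ on the $n$ factors. As $\NN^2=0$ we have $(I+\NN)^{\otimes n}=\sum_tU^t/t!$. If $x_l$ is layer $l$ of the input, put $y_0:=x_0$ and $y_l:=x_l+Uy_{l-1}/(j-l+1)$. Then $y_j=\sum_{l\le j}U^{j-l}x_l/(j-l)!$ is the required output. Each step uses part 2 of Lemma \ref{local} a bounded number of times.
\end{proof}

\subsection{Zeta Transforms}

\begin{lemma}\label{sparse}
Fix $\beta>0$. If $|X|=n$ and $\xi\subseteq\pw X$ has at most $2^{(1-\beta)n}$ members, then the columns of $\ZZ_X$ indexed by $\xi$ have a circuit of size $\mu(n)2^n$.
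\end{lemma}
\begin{proof}
Assume that $n$ is large, and fix $\gamma\in(0,1/4)$ with $\HH(2\gamma)\le\beta/2$. First consider the members of $\xi$ with more than $(1/2-\gamma)n$ elements. A superset of one of them either has at least $(1/2+\gamma)n$ elements or is obtained by adding at most $2\gamma n$ elements. By (\ref{hoeff}) and (\ref{entropy}) there are at most $2^n\exp(-2\gamma^2n)+2^{(1-\beta/2)n}$ such supersets. The trimmed transform therefore handles these columns with size $\OO(2^n)$.

Now let the input $x$ be supported on sets with at most $(1/2-\gamma)n$ elements. Put $b:=\lceil2\gamma^{-2}\ln n\rceil$ and partition $X$ into blocks $X_c$ with sizes between $b$ and $2b$. Then $\ZZ_X=\prod_c\ZZ_c$, where $\ZZ_c$ is the zeta matrix on block $c$. Let
\[
L_c:=\{T\subseteq X:|T\cap X_c|\le(1/2-\gamma)|X_c|\}.
\]
These families cover the support of $x$, and $|L_c|\le n^{-4}2^n$ by (\ref{hoeff}). Write $x=\sum_cx_c$ with $x_c$ supported on $L_c$, and put $y_c:=(\prod_{c'\ne c}\ZZ_{c'})x_c$. Then
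\[
\ZZ_Xx=\sum_c\ZZ_cy_c=\Bigl(\sum_c\ZZ_c\Bigr)\Bigl(\sum_cy_c\Bigr)-\sum_{c'\ne c}\ZZ_{c'}y_c.
\]
For $c'\ne c$ the matrix $\ZZ_{c'}$ keeps a vector supported on $L_c$. So Yates's algorithm computes all the $y_c$ and the last sum with size $\OO(n^3\cdot n^{-4}2^n)$.

It remains to show that $\sum_c\ZZ_c$ has cost $\mu(n)$. Let $U_c$ sum over all ways of adding one element of $X_c$, and let $\Pi_{c,w}$ project onto the sets with $w$ elements in $X_c$. For $0\le w<w'\le2b$ put $S_{w,w'}:=\sum_cU_c^{w'-w}\Pi_{c,w}$. Then $\sum_c\ZZ_c$ is a multiple of the identity plus $\sum_{w<w'}S_{w,w'}/(w'-w)!$. The matrix $S_{w,w+1}$ is a sum of $2b$ matrices to which part 1 of Lemma \ref{local} applies, with the sets $\pw{X_c}$ as factors and all weights zero. For $w<w'<w''$ we have
\[
S_{w,w''}=[S_{w',w''},S_{w,w'}],
\]
because different blocks commute and, within a block, the product in the reverse order is zero. By halving the interval repeatedly, each $S_{w,w'}$ has cost $\OO(b^3)\mu(n)$. The total cost is $\OO(b^5)\mu(n)=\mu(n)$.
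\end{proof}

The operation count in the next lemma is known \cite[Theorem 5.9]{Tomar}.

\begin{lemma}\label{full}
If $|X|=n\ge1$ then $\ZZ_X$, $\MM_X$ and their transposes can be applied in a time of $\sqrt n\,\mu(n)2^n$ and a space of $\OO(2^n)$, including all preparation.
\end{lemma}
\begin{proof}
We first give a circuit of this size for $\ZZ_X$. Put $w:=\sqrt{n\ln n}$. By (\ref{hoeff}) at most $n^{-2}2^n$ sets have size below $n/2-w$. Apply Lemma \ref{layer}, with $|\Sigma|=2$, to each layer $j\le n/2+w$. This gives all rows of size at most $n/2+w$ with total size $\OO(w+1)\mu(n)2^n$. By complementing and transposing, the same bound holds for all columns of size at least $n/2-w$. In the remaining submatrix both $T$ and $X\setminus Z$ have size below $n/2-w$. As in \cite{Halves}, write
\[
[T\subseteq Z]=\sum_J[J\subseteq X\setminus Z](-1)^{|J|}[J\subseteq T].
\]
This computes that submatrix by a trimmed transform and its transpose, with size $\OO(2^n)$.

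To obtain the algorithm, cut $X$ into halves $X_1$ and $X_2$, so that $\ZZ_X=\ZZ_{X_1}\otimes\ZZ_{X_2}$. Build the circuits for the halves, in time and space $n^{\OO(1)}2^{n/2}$, and run them on the rows and columns of the input one at a time.
\end{proof}

\subsection{Thin Matrix Products}
We use Sch\"onhage's identity \cite{Schonhage}, which underlies Coppersmith's rectangular matrix multiplication \cite{Coppersmith}. Restricting its tensor power to the required outputs follows Alman and Vassilevska Williams \cite{AV}.

\begin{lemma}\label{thin}
For $r\ge1$ one can build, in time and space $r^{\OO(1)}2^{38r}$, a circuit of size $\mu(r)2^{38r}$ with the following property. Given any $2^{12r}\times2^r$ matrix $X$, its coefficients can be set in a time of $\OO(2^{38r})$ so that it computes $V\mapsto XV$ on $2^r\times2^{26r}$ matrices. Reversed, it then computes $V'\mapsto X^\top V'$.
\end{lemma}
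\begin{proof}
Take left variables $x_1,x_2,u_1,u_2$ and right variables $y_1,y_2,y_3,v_1,v_2$, and call the $u$'s and $v$'s \emph{inner}. Put
\[
(u_{ij}):=\begin{pmatrix}u_1&u_2&0\\-u_1&-u_2&0\end{pmatrix},\qquad
(v_{ij}):=\begin{pmatrix}v_1&v_2&-v_1-v_2\\0&0&0\end{pmatrix}.
\]
Let $\Sigma$ consist of $*$ and the six pairs $ij$. Define linear forms $\phi_{ij}:=x_i+u_{ij}$, $\psi_{ij}:=y_j+v_{ij}$, $\phi_*:=-x_1-x_2$ and $\psi_*:=y_1+y_2+y_3$. The columns of $(u_{ij})$ and the rows of $(v_{ij})$ sum to zero, so
\begin{equation}\label{schon}
\sum_{\tau\in\Sigma}\phi_\tau\psi_\tau=u_1v_1+u_2v_2.
\end{equation}

Put $L:=13r$. Let $\mathbf x$ and $\mathbf y$ be arrays indexed by the words of length $L$ in the left and right variables respectively, which vanish unless the word has exactly $r$ inner letters. For $\omega\in\Sigma^L$ put
\[
P(\omega):=\Bigl(\bigotimes_c\phi_{\omega_c}\Bigr)(\mathbf x)\cdot\Bigl(\bigotimes_c\psi_{\omega_c}\Bigr)(\mathbf y).
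\]
Consider the entry of $(I+\NN)^{\otimes L}P$ at a word $\omega$ whose stars occupy a set $Q$ of $r$ positions. By (\ref{schon}) it is the value at $(\mathbf x,\mathbf y)$ of a tensor product of bilinear forms, namely $u_1v_1+u_2v_2$ on $Q$ and $\phi_{ij}\psi_{ij}$ elsewhere. The positions in $Q$ use up all $r$ inner letters on each side, so elsewhere only the term $x_iy_j$ contributes. Hence the entries with star set $Q$ form the product of a $2^{12r}\times2^r$ matrix and a $2^r\times3^{12r}$ matrix. These are the parts of $\mathbf x$ and $\mathbf y$ with inner letters on $Q$, and they can be chosen independently for each $Q$. Taking $X$ as every left matrix, we obtain $XV$ for any $V$ with $B:=\binom Lr3^{12r}\le4^L=2^{26r}$ columns.

Let $s_l$ be the number of words in $\Sigma^l$ with at most $r$ stars. For $j\le r$ the ratio of the sizes of layers $j-1$ and $j$ of $\Sigma^L$ is $6j/(L-j+1)<1/2$. Layer $r$ has $2^{12r}B$ words, so $s_L\le2\cdot2^{12r}B$. We need $P$ only on these $s_L$ words. Evaluate each of its two factors one position at a time, keeping only prefixes with at most $r$ stars. After $l$ positions there are at most $s_l5^{L-l}\le(5/6)^{L-l}s_L$ values, so this takes $\OO(s_L)$ operations. The left factors become coefficients of the circuit. Lemma \ref{layer} finishes the computation with size $\mu(r)s_L$. Finally take $\lceil2^{26r}/B\rceil$ copies of the circuit. The bound on construction holds because $|\Sigma^L|=7^{13r}<2^{38r}$.
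\end{proof}

\section{ARCH-3}\label{secA3}
We now describe how ARCH-3 performs Operation \ref{op}. Throughout this section
\[
n:=|C|,\qquad N:=\sum_i2^{|D_i|},\qquad\beta:=\delta^2/8.
\]
Since the scopes cover $C$ we have $N\ge n$. We assume that $n$ exceeds a constant depending on $\delta$. For smaller $n$ we run through all labellings as ARCH-1 does, in time and space $\OO(N)$. Call a subset of $C$ \emph{low} if it has at most $(1/2-\delta/4)n$ elements. By (\ref{hoeff}) there are at most $2^{(1-\beta)n}$ low sets.

\subsection{Merging and Splitting}
Almost all subsets of a scope that is not large are low. So when the tables have a total size near $2^n$ or above, a typical set $Y$ occurs in exponentially many of them. We exploit this by treating the entries $f_i(Y)$ together, for one $Y$ and many $i$.

\begin{theorem}\label{mergethm}
For any collection of subsets $D_i$ of $C$, none of them large, the merge and the split can each be computed in a time of $\OO(2^n)+\sum_i\mu(|D_i|)2^{|D_i|}$ and a space of $\OO(n+\sum_i2^{|D_i|})$.
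\end{theorem}
\begin{proof}
First add together the tables that have equal scopes. The scopes with at most $n/10$ elements then have tables of total size at most $2^{(\HH(1/10)+1/10)n}<2^{0.6n}$. We transform these by Yates's algorithm and add the results to $g$, in a time of $\OO(2^n)$. So assume that $n/10<|D_i|\le(1-\delta)n$ for all $i$, and that at least one table remains.

\emph{Classes.} Fix $\theta\in(0,1/1000)$ with $\HH(27\theta)+39\theta\le\beta/2$, and then $\eta\in(0,\delta/4]$ with $\HH(2\eta)\le\theta$. Put $r:=\lceil\theta n\rceil$. Place two indices in the same \emph{class} if their scopes have the same size and the same first $26r$ elements. There are at most $n2^{\HH(27\theta)n}$ classes, so
\begin{equation}\label{count}
(\text{number of classes})\cdot(\text{number of low sets})\cdot2^{38r}\le n2^{(1-\beta/2)n}.
\end{equation}
We build the circuit of Lemma \ref{thin} once. This takes time and space $\OO(2^{n/10})$, which is within the size of one table.

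The classes are treated in turn. Fix one, let $A$ be its common first $26r$ elements, and put $E_i:=D_i\setminus A$. These sets have a common size $d\ge n/20$. Regard $f_i$ as a function on $\pw{E_i}$ whose values are vectors indexed by $\pw A$. For $T$ in $\zeta':=\bigcup_i\pw{E_i}$ we shall compute the vector
\begin{equation}\label{partial}
g'(T):=\sum_{i:\,T\subseteq E_i}\ \sum_{Y\subseteq T}(-1)^{|T\setminus Y|}f_i(Y),
\end{equation}
where $i$ ranges over the class. The contribution of the class to $g(T\cup T')$, for $T'\subseteq A$, is entry $T'$ of $\MM_Ag'(T)$.

We first list $\zeta'$ and, for each $Y\in\zeta'$, the indices $i$ with $Y\subseteq E_i$. This takes a time of $n^{\OO(1)}2^d$ per index. That is $\OO(2^{|D_i|})$, because $|D_i|=d+26r$. Put $d_-:=d/2-\eta n$ and $d_+:=d/2+\eta n$. Every set of size at most $d_+$ is low. By (\ref{hoeff}), at most $2^d\exp(-2\eta^2n)\le2^{(1-\eta^2)d}$ subsets of $E_i$ have size below $d_-$, and as many have size above $d_+$. We divide the terms of (\ref{partial}) into three kinds.

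\emph{Terms with $|Y|<d_-$.} For each $i$ these use at most $2^{(1-\eta^2)d}$ columns of $\MM_{E_i}$. Build the circuit of Lemma \ref{sparse} for them, in time and space $n^{\OO(1)}2^d=\OO(2^{|D_i|})$. Run it on each of the $2^{26r}$ vector coordinates in turn and add the results to $g'$. This takes a time of $\mu(n)2^{|D_i|}$.

\emph{Terms with $|Y|\ge d_-$ and $|T|>d_+$.} After complementing within $E_i$, these form a submatrix of the transpose of the previous matrix. The same bounds apply.

\emph{Terms with $d_-\le|Y|\le|T|\le d_+$.} Here $J:=T\setminus Y$ has at most $2\eta n$ elements. By (\ref{entropy}) the set $C$ has at most $2^r$ subsets $J$ of this size. Fix $Y\in\zeta'$ with $d_-\le|Y|\le d_+$. If $J$ is disjoint from $Y$ and $|Y\cup J|\le d_+$, the terms with this $Y$ contribute
\begin{equation}\label{thinuse}
(-1)^{|J|}\sum_{i:\,Y\subseteq E_i}[J\subseteq E_i]\,f_i(Y)
\end{equation}
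to $g'(Y\cup J)$. This is zero if $Y\cup J\notin\zeta'$.

Cut the list of indices for $Y$ into pieces of length $2^{12r}$, padding the last piece with zeros. For one piece let $X$ be the matrix with entries $X(i,J):=[J\subseteq E_i]$, padded to $2^r$ columns, and let $V'$ have the vectors $f_i(Y)$ as its rows. The share of this piece in the sum in (\ref{thinuse}) is row $J$ of $X^\top V'$. By Lemma \ref{thin} the piece takes a time of $\mu(n)2^{38r}$, which also covers forming $X$ and adding the required rows to $g'$.

A full piece consumes $2^{38r}$ entries of the input tables, and no entry is in two pieces. So the full pieces of all classes take a time of $\mu(n)\sum_i2^{|D_i|}$. There is at most one padded piece for each class and each low set $Y$. By (\ref{count}) the padded pieces take a time of $\OO(2^n)$ in all.

\emph{Finishing a class.} For each $T\in\zeta'$ compute $\MM_Ag'(T)$ by Yates's algorithm and add it to $g$. This takes a time of $n^{\OO(1)}2^{26r}$ for each $T$. By (\ref{count}) the sets with $|T|\le d_+$ account for $\OO(2^n)$ over all classes. The others account for at most $n^{\OO(1)}\exp(-2\eta^2n)\sum_i2^{|D_i|}$, which is $\OO(\sum_i2^{|D_i|})$.

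Since $|D_i|>n/10$ we may replace $\mu(n)$ by $\mu(|D_i|)$, and the time bound follows. At any moment we hold $g$, the function $g'$ and the lists of one class, and a bounded number of circuits. Each of these takes a space of $\OO(\sum_i2^{|D_i|})$.

\emph{The split.} The merge has been written as a sum, over classes, of a product of two stages, $(f_i)\mapsto g'$ and $g'\mapsto g$. Each stage is a sum of linear maps whose circuits and addresses depend only on the scopes. For the transpose, run the two stages of each class in the opposite order with every circuit reversed. Treat the scopes of size at most $n/10$ by the transposed Yates algorithm, and copy each result to the indices that share its scope. The bounds are unchanged.
\end{proof}

\subsection{Sweeping a Vertex}
We next pass from $g$ to $h$. Some $\ell'$ of the potentials with large scopes may be designated \emph{pointwise}, meaning that they are left out of the merge and are looked up at each labelling. Let $g_0$ be the merge of the logarithms of the others, and $\zeta$ its straddle-set, so $|\zeta|\le N$. Extend $g_0$ by zero outside $\zeta$. By Lemma \ref{dual},
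\begin{equation}\label{gamma}
\Gamma(Z)=\exp\Bigl(\sum_{T\subseteq Z}g_0(T)\Bigr)\prod_{i\text{ pointwise}}\Upsilon_i(Z\cap D_i).
\end{equation}
Take an ordering $y_1,\dots,y_n$ of $C$ and an integer $0\le m\le n$, both to be chosen below. Put $C_j:=\{y_1,\dots,y_j\}$ and $\zeta_j:=\zeta\cap\pw{C_j}$. We keep just two arrays on $\zeta$, initialised to $g\leftarrow g_0$ and $h\leftarrow0$, and an output table, initially zero, for each pointwise potential. The recursive function {\bf sweep} has the following specification.
\begin{itemize}
\item Its input is an integer $j\ge m$ and a set $W\subseteq C\setminus C_j$. On entry, $g(T)=\sum_{T'\subseteq W}g_0(T\cup T')$ for all $T\in\zeta_j$.
\item For each $T\in\zeta_j$ it adds $\sum_{Z:\,T\subseteq Z\subseteq C_j}\Gamma(Z\cup W)$ to $h(T)$. On exit, $g$ and the other entries of $h$ are as they were on entry.
\item For each pointwise $i$ and each $Z\subseteq C_j$ it adds $\Gamma(Z\cup W)$ to entry $(Z\cup W)\cap D_i$ of output $i$.
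\end{itemize}

\begin{algorithm}\label{sweep}
{\bf sweep}$(j,W)$: If $j=m$, do the following.
\begin{enumerate}
\item Compute $F(Z)\leftarrow\sum_{T\in\zeta_m:\,T\subseteq Z}g(T)$ for all $Z\subseteq C_m$.
\item Multiply each $\exp F(Z)$ by the values of the pointwise potentials at $Z\cup W$, and add the product to their outputs.
\item Apply the transpose of step 1 to these products and add the result to $h$.
\end{enumerate}
If $j>m$, do the following, where $T^-:=T\setminus\{y_j\}$.
\begin{enumerate}\setcounter{enumi}{3}
\item Run {\bf sweep}$(j-1,W)$.
\item For each $T\in\zeta_j\setminus\zeta_{j-1}$ set $g(T^-)\leftarrow g(T^-)+g(T)$ and $h(T)\leftarrow h(T)-h(T^-)$.
\item Run {\bf sweep}$(j-1,W\cup\{y_j\})$.
\item For each $T\in\zeta_j\setminus\zeta_{j-1}$ set $g(T^-)\leftarrow g(T^-)-g(T)$ and $h(T)\leftarrow h(T)+h(T^-)$.
\end{enumerate}
\end{algorithm}

We check the specification by induction on $j$. If $j=m$ then, as $\zeta$ is a straddle-set, $F(Z)=\sum_{T\subseteq Z\cup W}g_0(T)$. By (\ref{gamma}) the products in step 2 are the values $\Gamma(Z\cup W)$, and step 3 adds the required sums. If $j>m$ then step 5 establishes the entry condition of the second call, and step 7 restores $g$. For $T\in\zeta_{j-1}$ the two calls add to $h(T)$ the terms with $y_j\notin Z$ and $y_j\in Z$ respectively, and the same holds for the pointwise outputs. For $T\in\zeta_j\setminus\zeta_{j-1}$, steps 5 and 7 together add to $h(T)$ the increase of $h(T^-)$ during the second call, which is the required sum.

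Thus {\bf sweep}$(n,\emptyset)$ produces the function $h$ of Lemma \ref{dual} and the marginals for the pointwise potentials. If steps 1 and 3 take a time of $t2^m$, with $t\ge1$, the whole sweep takes a time of
\begin{equation}\label{sweeptime}
\OO\Bigl((t+\ell')2^n+\sum_{j=m+1}^n2^{n-j}|\zeta_j|\Bigr).
\end{equation}

To stay in linear space we need $2^m=\OO(N)$. To use Lemma \ref{sparse} in step 1 we need $\zeta_m$ to be much smaller than $2^m$. The next lemma reconciles these demands.

\begin{lemma}\label{order}
Fix $\kappa\in(0,1/2]$. Suppose that $|\zeta|\le2^s$, where $s$ is sufficiently large and $s\le(1-\kappa)n$. Put $m:=\lceil(1-\kappa/10)s\rceil$. In a time of $n^{\OO(1)}|\zeta|$ and a space of $\OO(n+|\zeta|)$ one can order $C$ so that $|\zeta_j|\le2^{(1-\kappa/30)j}$ for all $j\ge m$.
\end{lemma}
\begin{proof}
Call a set \emph{long} if it has at least $s/4$ elements. For $j=n,\dots,1$ let $y_j$ be an element of $C_j$ that lies in the most long members of $\zeta_j$. Put $j_0:=\lfloor(1+\kappa)s\rfloor\le\min\{n,2s\}$. For $j>j_0$ we have $|\zeta_j|\le2^s\le2^{(1-\kappa/2)j}$.

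For $j\le j_0$, averaging shows that $y_j$ lies in at least a fraction $s/(4j)\ge1/8$ of the long members of $\zeta_j$. Since $7/8<2^{-1/6}$, the family $\zeta_j$ has at most $2^{s-(j_0-j)/6}$ long members. If $m\le j\le j_0$ then
\[
j-\Bigl(s-\frac{j_0-j}6\Bigr)=\frac{5j+j_0}6-s\ge\frac{\kappa s}{12}-\frac16\ge\frac{\kappa j}{24}-\frac16.
\]
The other members have fewer than $s/4\le j/3$ elements, so by (\ref{entropy}) they number at most $2^{0.92j}$. The sum of the two bounds is at most $2^{(1-\kappa/30)j}$ when $s$ is large.
\end{proof}

\subsection{Performing Operation \ref{op}}
Let $\ell$ be the number of indices $i$ with $D_i$ large, let $N'$ be the total size of their tables, and put
\[
K:=\min\{\ell2^n,\ \sqrt n\,(2^n+N')\}.
\]

\begin{algorithm}\label{arch3}
{\bf Operation \ref{op} in ARCH-3:}
\begin{enumerate}
\item If $K=\ell2^n$, designate all potentials with large scopes as pointwise. Otherwise designate none.
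\item Compute the merge of the logarithms of the other potentials. Use Theorem \ref{mergethm} for the scopes that are not large, and Lemma \ref{full} for each large one.
\item Call the instance \emph{sparse} if no large scope was merged and $N<n2^n$.
\begin{enumerate}
\item If it is sparse, take the ordering and $m$ from Lemma \ref{order}, with $\kappa:=\beta/2$ and $s:=\min\{\log N,(1-\kappa)n\}$. Build the circuit of Lemma \ref{sparse} for $\zeta_m\subseteq\pw{C_m}$, to be used in steps 1 and 3 of {\bf sweep}.
\item Otherwise keep the given ordering, put $m:=\min\{n,\lfloor\log N\rfloor\}$, and use Lemma \ref{full} in those steps.
\end{enumerate}
\item Run {\bf sweep}$(n,\emptyset)$.
\item Apply to $h$ the transpose of the merge in step 2. Return the result together with the pointwise outputs.
\end{enumerate}
\end{algorithm}

Correctness follows from the specification of {\bf sweep} and Lemma \ref{dual}. The hypotheses needed in step 3(a) are verified in the next proof.

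\subsection{Time and Space Complexity}

\begin{theorem}\label{opthm}
Algorithm \ref{arch3} takes a time of $\mu(n)(2^n+K)+\sum_i\mu(|D_i|)2^{|D_i|}$ and a space of $\OO(N)$.
\end{theorem}
\begin{proof}
In steps 2 and 5 the scopes that are not large are covered by Theorem \ref{mergethm}. If large scopes are merged then $K=\sqrt n(2^n+N')$, so Lemma \ref{full} handles them in a time of $\mu(n)K$ and a space of $\OO(N)$. In all cases $\ell'2^n\le K$. It remains to bound step 3 and the other terms of (\ref{sweeptime}).

Suppose that the instance is sparse. A subset of a merged scope $D_i$ that is not low has more than $|D_i|/2+\delta n/4$ elements. By (\ref{hoeff}) such subsets are at most a fraction $2^{-\beta n}$ of $\pw{D_i}$. Hence
\[
|\zeta|\le2^{(1-\beta)n}+2^{-\beta n}N\le(n+1)2^{(1-\beta)n}\le2^{(1-\kappa)n}.
\]
Also $|\zeta|\le N$, so $|\zeta|\le2^s$. As $N\ge n$ we have $s\ge\log n$, which is large. So Lemma \ref{order} applies, and takes a time of $\OO(2^n)$. It shows that the sum in (\ref{sweeptime}) is at most $2^n\sum_j2^{-\kappa j/30}=\OO(2^n)$. It also shows that Lemma \ref{sparse} applies to $\zeta_m$ with the fixed parameter $\kappa/30$, which gives $t\le\mu(n)$. The circuit is built once, in time and space $m^{\OO(1)}2^m=\OO(2^s)=\OO(N)$.

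Suppose that the instance is not sparse. Then $2^m\le N$, so the space is $\OO(N)$. The sum in (\ref{sweeptime}) is empty if $m=n$, and otherwise is at most $2^{n-m}N\le2^{n+1}$. Lemma \ref{full} gives $t\le\sqrt n\,\mu(n)$. If a large scope was merged then $t2^n\le\mu(n)K$. If not, then $N\ge n2^n$ and $t2^n=\OO(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Algorithm \ref{outline} calls Algorithm \ref{arch3} at most twice at each vertex $C$. The singleton scopes add $\OO(|C|)$ to the size of the input and at most one to $\ell$. So $N=\OO(N_C)$ and $\ell\le\ell(C)+1$. The working space is reused from one call to the next, and a further $\OO(|S|)$ holds the marginals and the array of Section \ref{secData}. This proves the space bound.

Charge the term of each separator in Theorem \ref{opthm} to the child end of its edge, which contains it. Each edge occurs in at most four calls, and each vertex is the child end of at most one edge. Using $K\le\ell2^n$ now gives (\ref{timeA}). For (\ref{timeB}) use $K\le\sqrt n(2^n+N')$. A large scope has $|D_i|>n/2$, so its share of $\mu(n)K$ is at most $\sqrt{|D_i|}\,\mu(|D_i|)2^{|D_i|}$, and this is charged in the same way.
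\end{proof}

\section{Incorporating Zeros}\label{secZero}
Suppose that potentials may take the value $0$. We count zeros, as the MZC numbers of \cite[Section 7]{Pasteris} do. Replace the logarithm of a value $a$ by the pair $(\ln a,0)$ if $a>0$, and by $(0,1)$ if $a=0$. The merge and the operations on $g$ in {\bf sweep} are linear, so they can be run on both coordinates. The second coordinate of $F(Z)$ is then the number of merged potentials that vanish at $Z\cup W$. In step 2 of {\bf sweep} use $0$ if this number is positive, and the exponential of the first coordinate otherwise. The second part of Lemma \ref{dual} holds for every real $\Gamma$, so Operation \ref{op} is performed correctly within the same bounds.

In the outward phase define a quotient by zero to be zero, as in Hugin propagation. This can change an entry of $M_{C\to E}$ only where $M_{E\to C}$ is zero. By non-negativity, everything which that entry multiplies at $E$ is then zero. By induction from the root the product $\Gamma$ at every vertex is unchanged, and so are the marginals.

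\section{Implementation Details}\label{secImp}

\subsection{Data-Structures}\label{secData}
Fix an order on $S$. A table is an array indexed by the binary codes of the subsets of its scope, with earlier variables as less significant bits. Each vector $f_i(Y)$ in Theorem \ref{mergethm} is then a contiguous segment. On reaching a vertex we rename its variables $1,\dots,n$ through one array of length $|S|$. Equal scopes are found by radix sorting them as strings, in time and space $\OO(n+\sum_i(1+|D_i|))$.

In Theorem \ref{mergethm} the families $\zeta$ and $\zeta'$ are kept in balanced search trees. An access takes a time of $\OO(n)$, and accesses are made only in the steps where the proof allows a factor $n^{\OO(1)}$. For each $i$ we record pointers to the vectors $g'(T)$ with $T\subseteq E_i$, so no search is made per vector coordinate.

If large scopes are merged, we list the codes of their subsets in constant time each, by repeated doubling. We combine these lists with the rest of $\zeta$ by a radix sort in base $2^{\lceil n/2\rceil}$. A large scope forces $N>2^{n/2}$, so this takes time and space $\OO(N)$. The resulting positions are kept for the split.

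\subsection{Implementing Algorithm \ref{sweep}}
For the sweep $\zeta$ is an array sorted by binary code, with $y_j$ as bit $j$. In the sparse case we recode and sort it after choosing the ordering, in a time of $n^{\OO(1)}|\zeta|=\OO(2^n)$, and remember the old positions. Each $\zeta_j$ is now a prefix of the array, and the map $T\mapsto T^-$ from $\zeta_j\setminus\zeta_{j-1}$ into $\zeta_{j-1}$ preserves the order. Steps 5 and 7 are therefore scans that take a time of $\OO(|\zeta_j|)$.

For each pointwise potential we keep the address of $W\cap D_i$, and update it in constant time when $W$ changes. In step 2 the $2^m$ addresses are generated by doubling, for one potential at a time. The recursion stack takes $\OO(n)$ words. This justifies (\ref{sweeptime}).

\subsection{Constructing the Circuits}\label{secBuild}
The vectors $v_c$, $p_j$ and $q_j$ of Lemma \ref{FW} are given by explicit formulas and are computed in a time of $n^{\OO(1)}$. Every later circuit is assembled by sums, products, direct sums and transposition from permutations, diagonal matrices and steps of Yates's algorithm. The edge colourings, the decompositions into cubes and the maps $Q_w$ of Lemma \ref{local} are found by listing and sorting $\Omega$ or its factors. For $Q_w$ we match the two levels in their listed order. The supersets needed in Lemma \ref{sparse} are marked in $n$ passes over $\pw X$. Each construction makes $n^{\OO(1)}$ such passes, counting all the summands of a direct sum as one pass. Given these lists, the ends and the coefficient of each wire are computed from the stated formulas in $(n+\log|\Omega|)^{\OO(1)}$ steps. In particular each eigenvalue of a convolution in Lemma \ref{cube} is a signed sum of at most $n$ known numbers. This proves the construction bound stated at the start of Section \ref{secCirc}.

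\section{Conclusion}
We have given a junction tree architecture, ARCH-3, with the space complexity of Shafer-Shenoy propagation. It does $|C|^{o(1)}$ work per labelling at a vertex of any degree that has few large separators and factors, and at most $|C|^{1/2+o(1)}$ in general. The first bound is possible because the M\"obius transforms of many overlapping tables can be summed without being computed separately. We have not determined whether the square root can be avoided at a vertex with many separators that each miss only $o(|C|)$ of its variables.

\end{document}
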